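# On the Approximate Inclusion of Reproducing Kernel Hilbert Spaces of Gaussian Mixtures in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two Gaussian scale mixture kernels on $\mathbb R^d$, we study the squared norm $\lambda_d(\varepsilon)$ that the second space needs in order to approximate the unit ball of the first uniformly within $\varepsilon$. It is bounded in $d$ for every $\varepsilon>0$ if and only if the widths of the second kernel contain those of the first or satisfy the Müntz divergence condition. For every $\varepsilon\in(0,1)$ outside a sequence of thresholds, it is comparable to an integer power of $d$. A bound polynomial in $d$ and $1/\varepsilon$ always implies a polynomial bound free of $d$. Under compactness, separation and regularity assumptions on the mixing measures, we find the sharp exponents, which are given by a Blaschke product and by a harmonic measure. Finally, $\lambda_d(\varepsilon)$ is the distribution-free sample complexity of ridge regression with the second kernel, up to a power of $\varepsilon$ and constant factors in the accuracy.

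## 1. Introduction

A kernel method is nearly always run with a kernel $G$ other than the kernel $K$ that best describes the unknown function. The classical way to compare the two is to ask whether the reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ lies in $\mathcal H_G$. This happens exactly when $\lambda G-K$ is a kernel for some $\lambda$ [2]. Zhang and Zhao [18] studied the least such constant $\lambda(K,G)$ for the common kernels, with the aim of guiding kernel selection.

Their paper also asks how this constant depends on the dimension. By Schoenberg's theorem [12], the continuous radial functions that define kernels in every dimension, equal $1$ at the origin and vanish at infinity give exactly the kernels
$$
K_\mu(x,y)=\int_0^\infty \exp\Bigl(-\frac{\|x-y\|^2}{s}\Bigr)\,d\mu(s),\qquad x,y\in\mathbb R^d, \tag{1.1}
$$
where $\mu$ is a probability measure on $(0,\infty)$. We call $s$ a *width*. Proposition 3.4 of [18] states that $\lambda(K_\mu,K_\nu)$ is bounded in $d$ if and only if $\mu\le C\nu$ for some $C$. This is very restrictive. For two Gaussian kernels of different widths, the constant is exponential in $d$ in one direction and infinite in the other [15, 18].

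A learning algorithm does not need to reproduce its target exactly. Writing $\|\cdot\|_\mu$ for the norm of the real RKHS of $K_\mu$ on $\mathbb R^d$, we therefore study
$$
\lambda_d(\varepsilon):=\sup_{\|f\|_\mu\le1}\ \inf\Bigl\{\|g\|_\nu^2:\ \sup_{\mathbb R^d}|f-g|\le\varepsilon\Bigr\},\qquad \lambda_\infty(\varepsilon):=\sup_d\lambda_d(\varepsilon). \tag{1.2}
$$
Thus $\lambda_d(0)=\lambda(K_\mu,K_\nu)$. For $\varepsilon>0$, this quantity turns out to be governed by analytic continuation in the width. Let $T$ and $S$ be the supports of $\mu$ and $\nu$ in $(0,\infty)$, and put $L:=\log(1/\varepsilon)$. The main results are the following.

1. For arbitrary $\mu,\nu$, the quantity $\lambda_\infty(\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $T\subseteq S$ or $\sum_{s\in S}\min(s,1/s)=\infty$. For each $\varepsilon\in(0,1)$ outside a sequence of thresholds, $\lambda_d(\varepsilon)$ is comparable to $d^k$ for an integer $k$.

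2. If both conditions in 1 fail and $T$ is compact, then as $L\to\infty$ and $d/L\to\infty$,
$$
\log\lambda_d(\varepsilon)=(1+o(1))\,\frac{L}{\log(1/b)}\,\log\frac dL,\qquad b:=\max_{t\in T}\prod_{s\in S}\frac{|t-s|}{t+s}.
$$

3. For arbitrary $\mu,\nu$, a bound polynomial in $d$ and $1/\varepsilon$ implies one polynomial in $1/\varepsilon$ alone. For compact supports with $T\not\subseteq S$, we give a necessary and sufficient condition for such a bound.

4. If $T$ is compact and disjoint from $S$, and the harmonic measure on $S$ is nonzero and absolutely continuous with respect to $\nu$, then $\lambda_\infty(\varepsilon)=\varepsilon^{2-2/\omega+o(1)}$. Here $\omega$ is the least harmonic measure of $S$ in the slit right half-plane, seen from a point of $T$.

In particular, a fixed finite sum of Gaussian kernels approximates the space of any other width only at a superpolynomial cost. Averaging over an interval of widths, however short and wherever placed, makes the cost polynomial in $1/\varepsilon$ and independent of $d$. These are worst-case statements on all of $\mathbb R^d$. The lower bounds are not claimed for inputs restricted to a fixed ball or sphere.

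The closest earlier work is [18], which treats $\varepsilon=0$. Approximation from RKHS balls in a fixed dimension was studied by Smale and Zhou [13], and dimension-free rates with the correct Gaussian kernel by Fasshauer, Hickernell and Woźniakowski [6]. A Gaussian kernel is universal on each compact subset of a Hilbert space [4], but this gives no bound that is uniform over such subsets. Integer powers of $d$ also appear in the analysis of kernel regression under particular input distributions [5, 8], where they reflect the polynomial degree that can be learned. Here they arise for targets of norm one in another radial RKHS, and they disappear when the widths form a Müntz set. To our knowledge, results 1–4 are new.

Several tools are classical. Random projection is the device of Johnson and Lindenstrauss [9]. Blaschke products enter as in the usual proof of the Müntz–Szász theorem [3], and harmonic measure as in the stability theory of analytic continuation [10, 16]. Our regularity conditions are modelled on those for general orthogonal polynomials [14].

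The paper is organized as follows. Section 2 turns (1.2) into an extremal problem for bounded analytic functions. Section 3 estimates it for compactly supported measures in all dimensions at once. Section 4 proves results 1 and 2. Section 5 proves results 3 and 4 and gives a table of examples. The last section treats ridge regression.

## 2. Characterizations

Let $\mathbb H:=\{z:\operatorname{Re}z>0\}$, with the pseudo-hyperbolic metric
$$
\rho(z,z'):=\frac{|z-z'|}{|z+\overline{z'}|}.
$$
We use the following standard facts about an analytic function $F$ on $\mathbb H$ with $|F|\le1$ [7].

- One has $|F(z)-F(z')|\le2\rho(z,z')$.
- If $z_j$ are some of its zeros, counted with multiplicity, then $|F(z)|\le\prod_j\rho(z,z_j)$.
- If $F\not\equiv0$, its positive zeros satisfy $\sum_j\min(s_j,1/s_j)<\infty$.

Conversely, a positive sequence satisfying the last condition is the zero sequence of a Blaschke product $B$. This product is real on $(0,\infty)$, and $|B|=\prod_j\rho(\cdot,s_j)$.

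We write $\mu(F):=\int F\,d\mu$. The letters $c,C$ denote positive constants that may depend on $\mu,\nu$ and on fixed auxiliary choices. They do not depend on $d$, and they depend on $\varepsilon$ only in Theorem 4.1.

Let $m=\sum_jc_j\delta_{x_j}$ be a finitely supported real measure on $\mathbb R^d$ of total variation at most $1$. Its *profile* is
$$
F_m(z):=\sum_{j,k}c_jc_k\exp\bigl(-\|x_j-x_k\|^2/z\bigr),\qquad z\in\mathbb H.
$$
Let $\mathcal F_d$ be the closed convex hull of these profiles under locally uniform convergence. Let $\mathcal F_\infty$ be the closure of the increasing union of the $\mathcal F_d$. Every $F\in\mathcal F_\infty$ is analytic, bounded by $1$, and nonnegative on $(0,\infty)$. All these sets are compact by Montel's theorem. The maps $F\mapsto\mu(F)$ and $F\mapsto\nu(F)$ are continuous on them by dominated convergence.

**Proposition 2.1.** *Let $1\le d\le\infty$ and $\varepsilon,M\ge0$. Then $\lambda_d(\varepsilon)\le M^2$ if and only if*
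$$
\mu(F)^{1/2}\le\varepsilon+M\,\nu(F)^{1/2}\quad\text{for all }F\in\mathcal F_d. \tag{2.1}
$$

*Proof.* The function $u\mapsto(\varepsilon+M\sqrt u)^2$ is concave, so the functions satisfying (2.1) form a closed convex set. It is therefore enough to consider finite $d$ and profiles $F_m$. By the reproducing property, $\mu(F_m)^{1/2}$ is the norm of the functional $f\mapsto m(f):=\int f\,dm$ on the RKHS of $K_\mu$. Necessity now follows from $m(f)=m(f-g)+m(g)$.

Conversely, assume (2.1). Let $\|f\|_\mu\le1$ and let $X\subset\mathbb R^d$ be finite. Suppose that the compact convex set $\{(f-g)|_X:\|g\|_\nu\le M\}$ misses $[-\varepsilon,\varepsilon]^X$. Separation then gives a measure $m$ on $X$ of total variation $1$ with $m(f)-M\nu(F_m)^{1/2}>\varepsilon$, contrary to (2.1).

Hence the weakly compact sets $\{g:\|g\|_\nu\le M,\ |f(x)-g(x)|\le\varepsilon\}$, $x\in\mathbb R^d$, have the finite intersection property. A common element is the required $g$. $\square$

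We shall use the proposition in two forms:
$$
\lambda_d(\varepsilon)\le\sup\Bigl\{\frac{\mu(F)}{\nu(F)}:F\in\mathcal F_d,\ \mu(F)>\varepsilon^2\Bigr\}, \tag{2.2}
$$
$$
\lambda_d(\varepsilon)\ge\frac{(\mu(F)^{1/2}-\varepsilon)^2}{\nu(F)}\quad\text{if }F\in\mathcal F_d,\ \mu(F)>\varepsilon^2. \tag{2.3}
$$
The choice $F=1$ gives $\lambda_d(\varepsilon)\ge(1-\varepsilon)^2$ for $\varepsilon<1$. Also, if $\nu\ge c\nu'$, then an upper bound for the pair $(\mu,\nu')$ holds for $(\mu,\nu)$ after division by $c$.

The next lemma contains the only restriction imposed by a finite dimension that we shall need.

**Lemma 2.2.** *If $d<\infty$, $F\in\mathcal F_d$, and $v,\eta$ are real with $|\eta|<v$, then*
$$
F(v)^2\le\bigl(1-\eta^2/v^2\bigr)^{-d/2}F(v-\eta)F(v+\eta). \tag{2.4}
$$
*Moreover, $F^k\in\mathcal F_{kd}$ for every $k\in\mathbb N$.*

*Proof.* The Fourier transform of the Gaussian gives
$$
F_m(s)=\Bigl(\frac s{4\pi}\Bigr)^{d/2}\int_{\mathbb R^d}e^{-s\|\xi\|^2/4}\Bigl|\sum_jc_je^{i(x_j,\xi)}\Bigr|^2d\xi,\qquad s>0.
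$$
The Cauchy–Schwarz inequality yields (2.4) for profiles, and then for their convex combinations. The inequality passes to limits. The second claim follows from $F_{m\otimes m'}=F_mF_{m'}$. $\square$

We next move from high dimension to a given dimension $d$. Let $Q=\chi_d^2/d$ be a normalized chi-square variable, and put
$$
F^{[d]}(z):=\mathbb E\,F(z/Q),\qquad R:=\rho(1,Q).
$$
Note that $\rho(s/Q,s)=R$ for every $s>0$. For $d=\infty$ we set $Q=1$.

**Lemma 2.3.** *If $F\in\mathcal F_\infty$, then $F^{[d]}\in\mathcal F_d$. For $k\in\mathbb N$,*
$$
\mathbb E R^{2k}\le(16k/d)^k. \tag{2.5}
$$
*If $t,r>0$ and $F(s)\ge\theta$ for all $s>0$ with $\rho(s,t)\le r$, then*
$$
\mu(F^{[d]})\ge c_r\,\theta\,\mu\{s:\rho(s,t)\le r/2\}, \tag{2.6}
$$
*where $c_r>0$ depends only on $r$.*

*Proof.* The case $d=\infty$ is trivial. Let $m$ be a measure on $\mathbb R^{d'}$, and let $A$ be a $d\times d'$ matrix of independent $N(0,1/d)$ entries. Then $\|Ax\|^2$ has the law of $Q\|x\|^2$. So $F_m^{[d]}$ is the expected profile of the image of $m$ under $A$, and it lies in the compact convex set $\mathcal F_d$. Linearity and dominated convergence extend this to $\mathcal F_\infty$.

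For $0<u<1$ one has $\mathbb P(|Q-1|\ge u)\le2e^{-du^2/8}$ [17, Example 2.11]. Since $R\le\min(1,|Q-1|)$, integration gives $\mathbb ER^{2k}\le2\,k!\,(8/d)^k$, which implies (2.5).

The triangle inequality gives (2.6) with $c_r=\inf_d\mathbb P(R\le r/2)$. This infimum is positive, because each term is positive and the terms tend to $1$. $\square$

The last lemma shows that $\mathcal F_\infty$ contains functions with prescribed zeros. Put $w(z):=z^2/(1+z)^4$, so that $w(1/z)=w(z)$.

**Lemma 2.4.** *Let $\Theta(z)=B(z)e^{-M(z+1/z)}$, where $M\ge0$ and $B$ is a real Blaschke product with positive zeros $s_j$. Put $N:=1+M+\sum_j\min(s_j,1/s_j)$. Then*
$$
c_0N^{-2}\,w^2\Theta^2\in\mathcal F_\infty
$$
*for an absolute constant $c_0\in(0,1]$.*

*Proof.* Let $\phi(z)=\sum_ia_ie^{-r_i/z}$ be a finite sum with $r_i\ge0$, real $a_i$ and $\sum|a_i|\le1$. With an orthonormal basis $u_1,\dots,u_n$ of $\mathbb R^n$, put
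$$
m:=\frac1n\sum_{l=1}^n\sum_ia_i\,\delta_{\sqrt{r_i}\,u_l}.
$$
Points on different axes have squared distance $r_i+r_j$. Hence $|F_m-\phi^2|\le2/n$, and $\phi^2\in\mathcal F_\infty$. By approximation, the same holds for $\phi(z)=\int_0^\infty e^{-r/z}\gamma(r)\,dr$ whenever $\gamma$ is real and $\|\gamma\|_{L^1}\le1$.

The function $\psi(z):=w(z)\Theta(1/z)$ belongs to the Hardy space $H^2(\mathbb H)$ and is real on $(0,\infty)$. By the Paley–Wiener theorem, it is the Laplace transform of a real $\gamma\in L^2(0,\infty)$. For real $y\ne0$, the function $\Theta(1/(iy))$ has modulus $1$, and its derivative in $y$ has modulus at most
$$
M(1+y^{-2})+\sum_j\frac{2s_j^{-1}}{s_j^{-2}+y^2}\le2N(1+y^{-2}).
$$
Since $|w(iy)|=y^2/(1+y^2)^2$, the function $y\mapsto\psi(iy)$ is Lipschitz on $\mathbb R$. It and its derivative have $L^2$ norm at most $CN$, with $C$ absolute. Plancherel's theorem gives
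$$
\|\gamma\|_{L^1}\le\|(1+r)\gamma\|_{L^2}\le CN.
$$
As $\psi(1/z)=w(z)\Theta(z)$, the first paragraph completes the proof. $\square$

## 3. General Estimates

For $L\ge1$ and $1\le d\le\infty$, put
$$
h:=\min\bigl(1,\sqrt{L/d}\,\bigr).
$$
The following lemma is the main step. It says that in dimension $d$, a zero of a profile gains nothing by lying closer than $h$ to the point where the profile is evaluated.

**Lemma 3.1.** *Let $I\subset(0,\infty)$ be a compact interval. Suppose that $L\ge1$, $F\in\mathcal F_d$ and $\max_IF\ge e^{-2L}$. Let $z_1,\dots,z_n$ be the zeros of $F$ in $U:=\{z:\rho(z,I)<1/2\}$. Then $n\le CL$ and*
$$
F(s)\ge e^{-CL}\prod_{j=1}^n\max\bigl(\rho(s,z_j),h\bigr),\qquad s\in I, \tag{3.1}
$$
*where $C$ depends only on $I$.*

*Proof.* The set $U$ is connected and relatively compact in $\mathbb H$. Choose $t\in I$ with $F(t)\ge e^{-2L}$, and write
$$
F(z)=\Phi(z)\prod_{j=1}^n\frac{z-z_j}{z+\overline{z_j}}.
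$$
Then $|\Phi|\le1$, and $\Phi$ has no zero in $U$. The numbers $\rho(t,z_j)$ are bounded away from $1$, so $n\le CL$.

Let $a:=(\min I)/4$, and let $I'\subset U$ be the closed real $2a$-neighbourhood of $I$. The function $-\log|\Phi|$ is nonnegative and harmonic in $U$, and is at most $2L$ at $t$. By Harnack's inequality it is at most $CL$ on $I'$. With $P(z):=\prod_j(z-z_j)$, we obtain
$$
e^{-CL}|P|\le F\le e^{CL}|P|\quad\text{on }I'. \tag{3.2}
$$
This proves (3.1) when $d=\infty$.

Let $d<\infty$ and $s\in I$. Let $v$ maximize $|P|$ on $J:=[s-ah,s+ah]$. The point $2v-s$ lies in the concentric interval of twice the length. Bernstein's bound for the growth of a polynomial off an interval [10] therefore gives
$$
|P(2v-s)|\le(2+\sqrt3)^n|P(v)|.
$$
Apply (2.4) with $\eta=v-s$. Since $|\eta|/v\le h/3$ and $dh^2\le L$, we get
$$
F(v)^2\le e^{L}F(s)F(2v-s).
$$
These two inequalities and (3.2) yield $F(s)\ge e^{-CL}|P(v)|$.

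Finally, write $z_j=s+\frac{ah}2(\zeta_j+\zeta_j^{-1})$ with $|\zeta_j|\ge1$. The mean of $\log|\cdot-z_j|$ under the arcsine distribution on $J$ equals $\log(ah|\zeta_j|/2)$. Hence
$$
|P(v)|\ge\prod_j\frac{ah|\zeta_j|}2\ge2^{-n}\prod_j\max\bigl(ah,|s-z_j|\bigr),
$$
and (3.1) follows. $\square$

For $0\le h\le1$, define
$$
\Gamma_n(h):=\inf_{a_1,\dots,a_n>0}\ \int\prod_{j=1}^n\max\bigl(\rho(s,a_j),h\bigr)^2\,d\nu(s).
$$
This quantity is nonincreasing in $n$ and involves only one real variable. It describes $\lambda_d(\varepsilon)$ in all dimensions.

**Theorem 3.2.** *Suppose that $T$ and $S$ are compact, and let $L=\log(1/\varepsilon)\ge1$. For all $1\le d\le\infty$,*
$$
\lambda_d(\varepsilon)\le\frac{\varepsilon^{-C}}{\Gamma_{\lceil CL\rceil}(h)}.
$$
*If also $T\not\subseteq S$, then for all sufficiently small $\varepsilon$ and all $1\le d\le\infty$,*
$$
\lambda_d(\varepsilon)\ge\frac{\varepsilon^{C}}{\Gamma_{\lfloor cL\rfloor}(h)}.
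$$

*Proof.* Let $F\in\mathcal F_d$ with $\mu(F)>\varepsilon^2$. Lemma 3.1 applies on a compact interval containing $T\cup S$. Each factor in (3.1) is at most $1$, and $\rho(s,z)\ge\rho(s,|z|)$ for $s>0$. Hence $\nu(F)\ge e^{-CL}\Gamma_{\lceil CL\rceil}(h)$. The upper bound follows from (2.2).

For the lower bound, choose $t\in T\setminus S$ and $r>0$ with $\rho(t,S)\ge4r$. Let $1\le n\le L$, and let $a_1,\dots,a_n>0$ be arbitrary. Let $B$ be the Blaschke product formed from those $a_j$ with $\rho(a_j,t)\ge2r$. By Lemma 2.4,
$$
F:=c_0(1+n)^{-2}w^2B^2\in\mathcal F_\infty.
$$
We have $F(s)\ge e^{-Cn}$ when $\rho(s,t)\le r$. By (2.6), $\mu(F^{[d]})\ge e^{-C'n}$. This is at least $4\varepsilon^2$ for $n=\lfloor cL\rfloor$, provided $c$ and $\varepsilon$ are small.

On the other hand,
$$
\rho(s/Q,a_j)\le\rho(s,a_j)+R\le(1+R/h)\max\bigl(\rho(s,a_j),h\bigr),
$$
where $R/h$ is read as $0$ if $d=\infty$. By (2.5) and $R\le1$, we have $\mathbb E(1+R/h)^{2n}\le5^{2n}$. Each $a_j$ omitted from $B$ satisfies $\rho(s,a_j)\ge2r$ for $s\in S$. Therefore
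$$
\nu(F^{[d]})\le\Bigl(\frac5{2r}\Bigr)^{2n}\int\prod_{j=1}^n\max\bigl(\rho(s,a_j),h\bigr)^2\,d\nu(s).
$$
Apply (2.3) to $F^{[d]}$ and optimize over the $a_j$. $\square$

**Corollary 3.3.** *If $T$ is compact and $\nu$ is arbitrary, then $\log\lambda_d(\varepsilon)\le CL\log(2+d/L)$ for all $d\in\mathbb N$ and $L\ge1$.*

*Proof.* Replace $\nu$ by a normalized restriction to a compact set, and use $\Gamma_n(h)\ge h^{2n}$. $\square$

## 4. Growth with the Dimension

In this section $\mu$ and $\nu$ are arbitrary unless stated otherwise. For $k\ge0$, define
$$
\varepsilon_k:=\max\bigl\{\mu(F)^{1/2}:\ F\in\mathcal F_\infty\text{ vanishes to order at least }2k\text{ at every point of }S\bigr\}.
$$
The maximum exists by compactness, and $1=\varepsilon_0\ge\varepsilon_1\ge\cdots$. If $F$ is admissible in this definition and $k\ge1$, then $F(s/Q)\le R^{2k}$ for $s\in S$. By (2.5),
$$
\nu(F^{[d]})\le(16k/d)^k. \tag{4.1}
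$$

**Theorem 4.1.** *Let $0<\varepsilon<1$ and $k\ge0$. If $\varepsilon<\varepsilon_k$, then $\lambda_d(\varepsilon)\ge c\,d^k$ for all $d\in\mathbb N$. If $\varepsilon>\varepsilon_{k+1}$, then $\lambda_d(\varepsilon)\le C\,d^k$ for all $d\in\mathbb N$. The constants may depend on $\varepsilon$ and $k$.*

*Proof.* The bound $\lambda_d(\varepsilon)\ge(1-\varepsilon)^2$ settles the first claim for $k=0$, and for any bounded range of $d$. For $k\ge1$, let $F$ attain $\varepsilon_k$. Then $\mu(F^{[d]})\to\varepsilon_k^2$ as $d\to\infty$, and the claim follows from (2.3) and (4.1).

Suppose that the second claim fails. By (2.2), there are $d_i\in\mathbb N$ and $F_i\in\mathcal F_{d_i}$ with
$$
\mu(F_i)>\varepsilon^2,\qquad d_i^{\,k}\,\nu(F_i)\to0.
$$
Passing to a subsequence, we may assume $F_i\to F\in\mathcal F_\infty$. Then $\mu(F)\ge\varepsilon^2$ and $\nu(F)=0$. So $F$ is not identically zero but vanishes on $S$. It follows that $S$ is discrete, and each of its points is an atom of $\nu$.

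Since $\varepsilon>\varepsilon_{k+1}$, the order of $F$ at some $s\in S$ is less than $2k+2$. This order is even because $F\ge0$ on $(0,\infty)$, so it is at most $2k$. By Hurwitz's theorem, there is $r>0$ such that, for large $i$, $F_i$ has at most $2k$ zeros with $\rho(z,s)<r$.

Apply Lemma 3.1 with a fixed interval containing $s$ and a point where $F>0$, and with a fixed, sufficiently large $L$. In (3.1), the zeros within distance $r$ of $s$ contribute at least $d_i^{-1/2}$ each. The others are bounded in number and contribute at least $r$ each. Hence
$$
\nu(F_i)\ge\nu(\{s\})F_i(s)\ge c\,d_i^{-k},
$$
a contradiction. $\square$

Call $S$ a *Müntz set* if $\sum_{s\in S}\min(s,1/s)=\infty$. Every set with an accumulation point in $(0,\infty)$ is a Müntz set. If $S$ is not a Müntz set, let $B_S$ be the Blaschke product with a simple zero at each point of $S$.

**Corollary 4.2.** *The quantity $\lambda_\infty(\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $T\subseteq S$ or $S$ is a Müntz set. In the remaining case, $\varepsilon_k>0$ for all $k$ and $\varepsilon_k\to0$.*

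*Proof.* Under either condition $\varepsilon_1=0$, and Theorem 4.1 applies with $k=0$. Otherwise, Lemma 2.4 with $\Theta=B_S^k$, together with the bound $|F|\le|B_S|^{2k}$ for admissible $F$, gives
$$
c\,k^{-2}\mu\bigl(w^2B_S^{2k}\bigr)\le\varepsilon_k^2\le\mu\bigl(B_S^{2k}\bigr),\qquad k\ge1.
$$
The left side is positive because $T\not\subseteq S$. The right side tends to $0$ because $|B_S|<1$. By Theorem 4.1, $\lambda_\infty(\varepsilon)=\infty$ for $\varepsilon<\varepsilon_1$. $\square$

We now determine the cost in the remaining case, allowing $\varepsilon$ and $d$ to vary together.

**Theorem 4.3.** *Suppose that $S$ is not a Müntz set, $T$ is compact, and $T\not\subseteq S$. Put $b:=\max_T|B_S|\in(0,1)$. As $L=\log(1/\varepsilon)\to\infty$ and $d/L\to\infty$,*
$$
\log\lambda_d(\varepsilon)=(1+o(1))\,\frac{L}{\log(1/b)}\,\log\frac dL. \tag{4.2}
$$

*Proof.* For the lower bound, fix $0<b_1<b_2<b$ and put $k:=\lfloor L/\log(1/b_1)\rfloor$. By Lemma 2.4,
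$$
F:=c\,k^{-2}w^2B_S^{2k}\in\mathcal F_\infty.
$$
We have $|B_S|\ge b_2$ near some point of $T$. So (2.6) gives, for large $L$,
$$
\mu(F^{[d]})\ge c\,k^{-2}b_2^{2k}\ge4b_1^{2k}\ge4\varepsilon^2.
$$
By (2.3) and (4.1), $\lambda_d(\varepsilon)\ge\varepsilon^2\bigl(d/(16k)\bigr)^k$. Thus $\log\lambda_d(\varepsilon)\ge k\log(d/L)-CL$. Letting $b_1\uparrow b$ proves the lower bound.

For the upper bound, fix $b_3\in(b,1)$. The Blaschke product converges uniformly on $T$. We can therefore choose a finite set $S'\subseteq S$ and $r>0$ such that the discs $\{z:\rho(z,s)<r\}$, $s\in S'$, are disjoint and
$$
\prod_{s\in S'}\bigl(\rho(t,s)+r\bigr)\le b_3\quad\text{for all }t\in T.
$$
Let $F\in\mathcal F_d$ with $\mu(F)>\varepsilon^2$. Choose $s\in S'$ whose disc contains the fewest zeros of $F$, say $p$ of them. Using $p$ zeros from each disc, we get
$$
\varepsilon^2<\max_TF\le b_3^{\,p}.
$$
Hence $p\le2L/\log(1/b_3)$.

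Apply Lemma 3.1 on an interval containing $T\cup S'$. At most $CL$ zeros occur in (3.1), and all but at most $p$ of them contribute a factor of at least $r$. Therefore $\nu(F)\ge\nu(\{s\})e^{-CL}h^p$. By (2.2), for $d\ge L$,
$$
\log\lambda_d(\varepsilon)\le CL+\frac{L}{\log(1/b_3)}\log\frac dL.
$$
Letting $b_3\downarrow b$ completes the proof. $\square$

Adjusting a bounded number of widths to the dimension and the accuracy does not remove this cost.

**Corollary 4.4.** *Let $q\in\mathbb N$, let $T$ be compact with more than $q$ points, and put*
$$
Z_q:=\inf_{s_1,\dots,s_q>0}\ \max_{t\in T}\prod_{j=1}^q\frac{|t-s_j|}{t+s_j}\in(0,1).
$$
*The infimum of $\lambda_d(\varepsilon)$ over all $\nu$ supported on at most $q$ points satisfies (4.2), in the same limit, with $b=Z_q$.*

*Proof.* For the upper bound, apply Theorem 4.3 to distinct, nearly optimal points $s_j$.

The proof of the lower bound in Theorem 4.3 is uniform in $\nu$ once $b_1<b_2<Z_q$. Indeed, Lemma 2.4 applies with $N\le1+qk$. Also, $|B_S|\ge b_2$ on a $\rho$-disc of radius $(Z_q-b_2)/2$ about some point of $T$. By compactness, discs of a fixed radius centred on $T$ have $\mu$-measure bounded below. $\square$

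When $T$ is an interval, the problem defining $Z_q$ is a classical problem of Zolotarev, solved by elliptic functions [1]. Its extremal points are therefore the asymptotically best widths for a sum of $q$ Gaussian kernels.

## 5. Polynomial Bounds

We call the pair $(\mu,\nu)$ *polynomial* if there are $A,a>0$ such that $\lambda_d(\varepsilon)\le A(d/\varepsilon)^a$ for all $d\in\mathbb N$ and $0<\varepsilon<1$. The dimension can always be removed from such a bound.

**Theorem 5.1.** *An arbitrary pair $(\mu,\nu)$ is polynomial if and only if $\lambda_\infty(\varepsilon)\le C\varepsilon^{-C}$ for some $C$ and all $0<\varepsilon<1$.*

*Proof.* Only necessity needs proof. Fix an integer $k\ge2a+1$, and let $F\in\mathcal F_\infty$ with $\mu(F)>\varepsilon^2$. For a dimension $d$ to be chosen, put $\tau:=8/\sqrt d$. By (2.5),
$$
|F^{[d]}-F|\le2\,\mathbb ER\le\tau\quad\text{on }(0,\infty).
$$
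By Lemmas 2.2 and 2.3, $H:=(F^{[d]})^k$ belongs to $\mathcal F_{kd}$.

If $\tau\le\varepsilon^2/2$, Jensen's inequality gives $\mu(H)\ge(\varepsilon^2/2)^k=:4\eta^2$. Then (2.3) and the hypothesis yield
$$
\nu(H)\ge\frac{\eta^2}{\lambda_{kd}(\eta)}\ge c_1\varepsilon^{k(2+a)}\tau^{2a},
$$
where $c_1\in(0,1]$ depends only on $A,a,k$.

Distinguishing the cases $F\le\tau$ and $F>\tau$, we also have $H\le(2\tau)^k+F/\tau$ on $(0,\infty)$. Hence
$$
\nu(F)\ge\tau^{2a+1}\bigl(c_1\varepsilon^{k(2+a)}-2^k\tau\bigr).
$$
Put $\tau_0:=2^{-k-1}c_1\varepsilon^{k(2+a)}$, and choose $d$ so that $\tau_0/2\le\tau\le\tau_0$. Then $\tau\le\varepsilon^2/2$ and $\nu(F)\ge c\,\varepsilon^C$. Now apply (2.2). $\square$

For compactly supported $\nu$, let $\pi_n$ be the minimum of $\int|P|^2d\nu$ over monic polynomials $P$ of degree $n$.

**Theorem 5.2.** *Let $T$ and $S$ be compact. If $\liminf_n\pi_n^{1/n}>0$, then $(\mu,\nu)$ is polynomial. The converse holds when $T\not\subseteq S$.*

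*Proof.* Let $I\subset(0,\infty)$ be a compact interval containing $S$. In the problems defining $\pi_n$ and $\Gamma_n(0)$, moving a zero to the nearest point of $I$ does not increase the integral. On $I\times I$, the quantities $\rho(s,a)$ and $|s-a|$ are comparable. Thus
$$
C^{-n}\pi_n\le\Gamma_n(0)\le C^n\pi_n.
$$
Both claims follow from Theorem 5.1 and the case $d=\infty$ of Theorem 3.2. $\square$

For example, suppose that $\nu$ has a nonzero absolutely continuous part. Then it dominates a multiple of the uniform distribution $\nu'$ on a compact set of positive length. The integral $\int\log|s-a|\,d\nu'(s)$ is bounded below uniformly in $a\in\mathbb C$. Jensen's inequality gives $\pi_n\ge c^n$ for $\nu'$. So $(\mu,\nu)$ is polynomial for every compactly supported $\mu$.

We turn to the exact exponent. For $t\in(0,\infty)\setminus S$, let $\omega_t$ be the harmonic measure of the domain $\mathbb H\setminus S$ at $t$. Thus $\omega_t(S)$ is the probability that planar Brownian motion started at $t$ meets $S$ before the imaginary axis.

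**Theorem 5.3.** *Let $T$ be compact and disjoint from $S$, and put $\omega:=\min_{t\in T}\omega_t(S)$. Then*
$$
\liminf_{\varepsilon\to0}\frac{\log\lambda_\infty(\varepsilon)}{\log(1/\varepsilon)}\ge\frac2\omega-2,
$$
*where the right side is infinite if $\omega=0$. If $\omega>0$ and the restriction of $\omega_t$ to $S$ is absolutely continuous with respect to $\nu$ for some $t\in T$, then the limit exists and equals $2/\omega-2$.*

*Proof.* We begin with the upper bound under the additional hypothesis. Fix $0<\omega'<\omega$. By Harnack's inequality, the measures $\omega_t$, $t\in T$, are uniformly comparable. So there is $\eta>0$ such that every Borel set $V\subseteq S$ with $\nu(V)\le\eta$ has $\omega_t(V)\le\omega-\omega'$ for all $t\in T$.

Let $F\in\mathcal F_\infty$. By Markov's inequality, $F\le\nu(F)/\eta$ on $S$ outside such a set $V$. The two-constants theorem [10, Theorem 4.3.7] states that an analytic function bounded by $1$ in a domain, and by $\delta\le1$ on a boundary set of harmonic measure $\theta$ at $t$, has modulus at most $\delta^\theta$ at $t$. Therefore
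$$
\mu(F)\le\max_TF\le\bigl(\nu(F)/\eta\bigr)^{\omega'},
$$
an inequality that is trivial if $\nu(F)\ge\eta$. By (2.2), $\lambda_\infty(\varepsilon)\le\eta^{-1}\varepsilon^{2-2/\omega'}$. Now let $\omega'\uparrow\omega$.

For the lower bound, choose $t\in T$ with $\omega_t(S)=\omega$, and fix $\eta\in(0,1)$. Choose $A$ so large that $(t+1/t)/A<\eta$ and $S_A:=S\cap[1/A,A]$ is nonempty. For a compact set $J\subset(0,\infty)$, let $u_J(z)$ be the probability that Brownian motion from $z$ meets $J$ before the imaginary axis. These probabilities converge along decreasing sequences of compact sets. Hence there is a finite union $J\supseteq S_A$ of nondegenerate compact intervals with $t\notin J$ and $u_J(t)<\omega+\eta$.

The function $u_J$ equals $1$ on $J$ and is the Green equilibrium potential of $J$ [11, Section II.5]. That is,
$$
u_J(z)=\int_J\log\frac1{\rho(z,s)}\,d\sigma(s)
$$
for a finite positive measure $\sigma$. Choose $O(n)$ points $s_{n,j}\in J$ such that $n^{-1}\sum_j\delta_{s_{n,j}}\to\sigma$ weakly, and let $B_n$ be their Blaschke product. Then $n^{-1}\log(1/|B_n|)\to u_J$ uniformly near $t$. Lower semicontinuity of the kernel and compactness of $J$ give
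$$
\liminf_{n\to\infty}\ \inf_J\ n^{-1}\log(1/|B_n|)\ge1.
$$

Put $\Theta_n(z):=B_n(z)e^{-n(z+1/z)/A}$. The exponential factor is at most $e^{-n}$ on $S\setminus S_A$. So for large $n$ we have $|\Theta_n|\le e^{-n(1-\eta)}$ on all of $S$, and $|\Theta_n|\ge e^{-n(\omega+3\eta)}$ on a fixed neighbourhood of $t$. Lemma 2.4 provides $F_n=c\,n^{-2}w^2\Theta_n^2\in\mathcal F_\infty$ such that, for large $n$,
$$
\nu(F_n)\le e^{-2n(1-\eta)},\qquad\mu(F_n)\ge4e^{-2n(\omega+4\eta)}.
$$
With $n=\lfloor L/(\omega+4\eta)\rfloor$, inequality (2.3) gives $\lambda_\infty(\varepsilon)\ge\varepsilon^2e^{2n(1-\eta)}$. Let $\varepsilon\to0$ and then $\eta\to0$. $\square$

The additional hypothesis holds whenever $S$ is a finite union of nondegenerate intervals on which $\nu$ has an almost everywhere positive density. For $S=[a,\infty)$ and $t<a$, one has $\omega_t(S)=\frac2\pi\arcsin(t/a)$.

We close the section with a table for a Gaussian target, $\mu=\delta_t$. In the first three rows $t\notin S$. In the first two, $L\to\infty$ and $d/L\to\infty$.

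| Kernel $K_\nu$ | Cost of approximate inclusion |
|---|---|
| Gaussian of width $s$ | $\lambda_d=(d/L)^{(1+o(1))L/\log(1/b)}$, with $b=\rho(t,s)$ |
| Finitely many widths, or the widths $2^j$, $j\in\mathbb Z$ | The same, with $b=\prod_{s\in S}\rho(t,s)$ |
| The widths $1,2,3,\dots$ | Bounded in $d$ for each $\varepsilon$, but not polynomial |
| Positive density on $S=[a,\infty)$, $a>t$ | $\lambda_\infty=\varepsilon^{\,2-\pi/\arcsin(t/a)+o(1)}$ |
| Inverse multiquadric or $\ell^2$-norm exponential | $\lambda_\infty=\varepsilon^{-o(1)}$ |

The third row follows from Corollary 4.2 and Theorems 5.1 and 5.3, since a countable set has harmonic measure zero. The kernels in the last row have positive mixing densities on $(0,\infty)$ [18]. That row follows from the previous one by restricting $\nu$ to $[a,\infty)$ and letting $a\downarrow t$.

The first row is symmetric in $s$ and $t$, although exact inclusion holds in only one direction. In this regime, choosing the larger space gives no advantage in the leading exponent.

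## 6. Ridge Regression

We finally show that $\lambda_d(\varepsilon)$ measures the statistical cost of the choice of kernel. Let $\|f\|_\mu\le1$, and let $X_1,\dots,X_n$ be independent with law $P$ on $\mathbb R^d$. Let $Y_i=f(X_i)+\zeta_i$, where the $\zeta_i$ are independent uniform signs, independent of the inputs. For $\kappa>0$, let $\hat g_\kappa$ minimize
$$
\sum_{i=1}^n\bigl(Y_i-g(X_i)\bigr)^2+\kappa\|g\|_\nu^2.
$$
Let $n_d(\varepsilon)$ be the least $n\ge1$ such that
$$
\mathbb E\,\inf_{\kappa>0}\|\hat g_\kappa-f\|_{L^2(P)}^2\le\varepsilon^2
$$
for all $P$ and all such $f$. Because of the infimum, the lower bound below covers every rule for choosing $\kappa$.

**Theorem 6.1.** *For arbitrary $\mu,\nu$, all $d\in\mathbb N$ and $0<\varepsilon\le1/6$,*
$$
\tfrac14\,\lambda_d(3\varepsilon)\le n_d(\varepsilon)\le32\,\varepsilon^{-4}\lambda_d(\varepsilon/2).
$$
*The upper bound holds with the fixed choice $\kappa=8/\varepsilon^2$.*

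*Proof.* The upper bound uses the standard leave-one-out argument [19]. Draw $n+1$ samples. Let $G$ be their Gram matrix for $K_\nu$, and let $\tilde g$ be the estimator based on all of them. The residual at $X_i$ of the estimator that omits the $i$th sample is
$$
\frac{Y_i-\tilde g(X_i)}{\kappa\,[(G+\kappa I)^{-1}]_{ii}}.
$$
Since $G_{ii}=1$, the denominator is at least $\kappa/(1+\kappa)$.

By the proof of Proposition 2.1, there is $g$ with $\sup|f-g|\le\varepsilon/2$ and $\|g\|_\nu^2\le\lambda_d(\varepsilon/2)$. Exchangeability and the minimality of $\tilde g$ give
$$
1+\mathbb E\|\hat g_\kappa-f\|_{L^2(P)}^2\le\Bigl(1+\frac1\kappa\Bigr)^2\Bigl(1+\frac{\varepsilon^2}4+\frac{\kappa\,\lambda_d(\varepsilon/2)}{n+1}\Bigr).
$$
Take $\kappa=8/\varepsilon^2$ and $n=\lfloor32\varepsilon^{-4}\lambda_d(\varepsilon/2)\rfloor$. The right side is then at most $(1+\varepsilon^2/8)^2(1+\varepsilon^2/2)\le1+\varepsilon^2$.

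For the lower bound, suppose that $4n<\lambda_d(3\varepsilon)$. By the proof of Proposition 2.1, there is a finitely supported $m$ of total variation $1$ with
$$
\mu(F_m)^{1/2}>3\varepsilon+2\sqrt n\,\nu(F_m)^{1/2}.
$$
Let $f$ be the unit vector with $m(f)=\mu(F_m)^{1/2}$. It is a finite combination of kernel sections, so it vanishes at infinity. Every $g$ with $\|g\|_\nu^2\le4n$ satisfies
$$
\|f-g\|_{L^2(|m|)}\ge m(f-g)>3\varepsilon. \tag{6.1}
$$
Let $P$ be the average of $|m|$ and the uniform distribution on $n$ further points $y_1,\dots,y_n$. We let these points move infinitely far from each other and from the support of $m$.

If $\kappa\ge1$, comparison with $g=0$ gives $\|\hat g_\kappa\|_\nu^2\le\sum_iY_i^2\le4n$. By (6.1), the squared error is at least $9\varepsilon^2/2$.

Now let $\kappa\le1$. The values of $\hat g_\kappa$ at the distinct sampled points are $G'(G'+\kappa D^{-1})^{-1}\bar Y$. Here $G'$ is their Gram matrix, $D$ is the diagonal matrix of their multiplicities, and $\bar Y$ is the vector of mean labels. In our limit, $G'$ tends to a positive definite block diagonal matrix with an identity block on the sampled $y_j$, and $f(y_j)\to0$.

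So at each $y_j$ sampled exactly once, $|\hat g_\kappa-f|\to1/(1+\kappa)\ge1/2$. The convergence is uniform in $\kappa\in(0,1]$ and over the finitely many outcomes of the sample. If $W$ is the fraction of the $y_j$ sampled exactly once, the squared error is at least $W/8-o(1)$.

We have $W\le1$, $9\varepsilon^2/2\le1/8$, and $\mathbb EW=\frac12(1-\frac1{2n})^{n-1}\ge\frac14$. Combining the two cases,
$$
\mathbb E\inf_{\kappa>0}\|\hat g_\kappa-f\|_{L^2(P)}^2\ge\tfrac92\varepsilon^2\,\mathbb EW-o(1)\ge\tfrac98\varepsilon^2-o(1).
$$
This exceeds $\varepsilon^2$ once the $y_j$ are far enough apart. Hence $n$ samples do not suffice. $\square$

It follows that the criterion for boundedness in Corollary 4.2, formula (4.2), and Theorems 5.1 and 5.2 hold, under their stated hypotheses, with $n_d(\varepsilon)$ in place of $\lambda_d(\varepsilon)$.
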